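# A converse to the general scenario theorem for decision making

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the general scenario theory of Campi, Garatti and Ramponi, the violation probability of a data-driven decision is certified from the length of a support sub-sample, and the certificate is wrong with probability at most $\beta$. The decision is only required to satisfy the $N$ observed scenarios. Sharper certificates have since been found for stable procedures. This paper asks what can be gained without stability. For every $N$ and every certificate, we construct convex feasibility problems in the plane showing that the worst-case failure probability is at least an explicit number $\gamma\ge 1-e^{-\beta}$. We then prove that $\gamma$ is the asymptotically exact worst case, for bounded $\beta$, in two regimes: arbitrary certificates for lengths $o(\sqrt N/\ln N)$, and a common violation level for all lengths up to $k=o(N)$. In the second regime the worst case is attained even when the irreducible support sub-sample is unique up to repeated scenarios. Finally, for suitable distributions depending on $N$, minimal centered ball coverings in the plane attain the bound to first order, constant included.**

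Keywords: Scenario approach, sample compression, lower bounds, support sub-sample, ball coverings.

## I. Introduction and goal of the paper

A decision made from data comes with a certificate, and one would like to know whether a more careful analysis could have produced a better one. We study this question in the setup of [1], which covers global optimization as well as numerical solvers, feasibility rules and combinatorial procedures.

The scenarios $\delta^{(1)},\dots,\delta^{(N)}$ are independent draws from a probability space $(\Delta,\mathcal D,\mathsf P)$. Each $\delta\in\Delta$ specifies a subset $\Theta_\delta$ of a decision space $\Theta$. A procedure is a family of maps $\mathcal A_m:\Delta^m\to\Theta$, $m=0,1,\dots$, and $\theta_N^*:=\mathcal A_N(\delta^{(1)},\dots,\delta^{(N)})$. Measurability is taken for granted, and the only structural requirement is the following.

*Assumption 1:* The output of each $\mathcal A_m$ lies in $\Theta_\delta$ for every $\delta$ among its arguments. □

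The *violation* of $\theta$ is $\mathsf V(\theta):=\mathsf P\{\delta:\theta\notin\Theta_\delta\}$. A *support sub-sample* is a subsequence of the sample on which the procedure again returns $\theta_N^*$. It is *irreducible* if deleting any one of its elements changes the output. A map $\mathcal B_N$ selects a support sub-sample, whose length is denoted by $s_N^*$. We refer to all these objects together as a *problem*.

A *certificate* is a function $\varepsilon:\{0,\dots,N\}\to[0,1]$ with $\varepsilon(N)=1$. It *fails* when $\mathsf V(\theta_N^*)>\varepsilon(s_N^*)$. Put

$$
p_k:=(1-\varepsilon(k))^{N-k},\qquad \beta:=\sum_{k=0}^{N-1}\binom Nk p_k. \tag{1}
$$

By Theorem 1 of [1], the probability of failure is at most $\beta$. The default choice in [1], for a prescribed $\beta\in(0,1)$, is

$$
\varepsilon(k)=1-\left(\frac{\beta}{N\binom Nk}\right)^{1/(N-k)},\qquad k<N. \tag{2}
$$

### A. Goal of the paper

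*Definition 1:* The *worst-case failure probability* of a certificate is

$$
F_N(\varepsilon):=\sup\ \mathsf P^N\{\mathsf V(\theta_N^*)>\varepsilon(s_N^*)\},
$$

the supremum being over all problems that satisfy Assumption 1. □

The inequality $F_N(\varepsilon)\le\beta$ is a union bound over $2^N-1$ overlapping sub-samples, so one may suspect that it is very wasteful. Our goal is to evaluate $F_N(\varepsilon)$. We also ask whether the worst case disappears when the irreducible support sub-sample is unique, or when the procedure is a natural one.

### B. Discussion on existing results

The counting behind (1) originates in the theory of sample compression [2], [3]. For $k=o(N)$ it gives violation levels of order $(k/N)\ln(N/k)$. This order is known to be unavoidable for general compression schemes: see [3], and the discussion in [4], where the agnostic counterpart is proved. Such results determine the violation level up to a constant factor. As that level enters (1) with exponent $N-k$, they leave the failure probability undetermined by a factor exponential in $k\ln(N/k)$. The Appendix of [1] shows numerically, on an example with $s_N^*=2$, that the Beta bound of convex scenario optimization [5] can fail. It does not compare the worst case with (1).

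Later progress rests on further assumptions. Under stability, also called preference or consistency, the logarithm disappears [6], [7], [8]. The bound of [7] has recently been proved tight [9], and exact laws are available under a projectivity condition [10]. These results do not apply under Assumption 1 alone. We are not aware of an earlier lower bound that matches (1).

### C. The approach of this paper

The lower bound comes from problems in which the decisions generated by different sub-samples pass their tests independently. Langford [11] uses independent errors in the same way to show that the Occam bound for a fixed list of classifiers is nearly tight. Here the list is itself generated by the data.

The matching upper bounds say that no procedure can do appreciably worse than independence. We use a resampling coupling of the kind familiar from Poisson approximation [12], inside a recursion similar to that of [13]. For long support sub-samples the coupling disturbs too many scenarios, and we apply it only to a short final block of the sample.

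To make the irreducible support sub-sample unique, we let each sample inherit its decision from a sample with one scenario fewer. We then show that this restriction costs asymptotically nothing.

### D. Structure of the paper

The main results are stated in Section II and proved in Section III. Section IV treats ball coverings. The Appendix shows that the upper bounds need some restriction on the support length.

## II. Tightness results

Our lower bounds use a narrow class of problems.

*Definition 2:* A problem satisfying Assumption 1 is *planar* if $\Delta$ is finite, $\mathsf P$ is uniform, $\Theta=\mathbb R^2$, the sets $\Theta_\delta$ are convex polygons with a common point, and every $\mathcal A_m$ is invariant under permutations of its arguments. □

With a certificate we associate the number

$$
\gamma:=1-\prod_{k=0}^{N-1}(1-p_k)^{\binom Nk}. \tag{3}
$$

*Theorem 1:* For every $N\ge1$, every certificate and every $\eta>0$, there is a planar problem, with $\mathcal B_N$ returning a shortest support sub-sample, on which the certificate fails with probability at least $\gamma-\eta$. Hence

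$$
\beta-\frac{\beta^2}{2}\ \le\ 1-e^{-\beta}\ \le\ \gamma\ \le\ F_N(\varepsilon)\ \le\ \beta. \tag{4}
$$

□

Suppose that some argument, of whatever kind, proves a certificate valid with confidence $1-\beta_0$ under Assumption 1. By (4), that certificate satisfies

$$
\sum_{k=0}^{N-1}\binom Nk(1-\varepsilon(k))^{N-k}\le\ln\frac1{1-\beta_0}.
$$

For $\beta_0=10^{-6}$ the right-hand side is about $1.0000005\cdot10^{-6}$. Up to this change in the confidence parameter, the theorem of [1] therefore lists *all* valid certificates. In particular, the need to divide $\beta$ among the possible lengths is real. With $N=1000$ and $\beta_0=10^{-6}$, no valid certificate has $\varepsilon(10)<6.61\%$, while (2) gives $7.26\%$.

The next result locates $F_N(\varepsilon)$ within (4) when only short support sub-samples are certified.

*Theorem 2:* Let $K\ge0$ and $\bar\varepsilon\in[0,1)$. Suppose that $k\le K$ and $\varepsilon(k)\le\bar\varepsilon$ whenever $\varepsilon(k)<1$. Then

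$$
F_N(\varepsilon)\le\gamma+\frac{\beta^2}{2}\cdot\frac{K\bar\varepsilon+N\bar\varepsilon^{\,2}}{(1-\bar\varepsilon)^{K+2}}. \tag{5}
$$

Moreover, $F_N(\varepsilon)-\gamma\to0$ as $N\to\infty$ along every sequence of certificates for which $\beta$ is bounded and $\varepsilon(k)=1$ for $k>K_N$, where $K_N=o(\sqrt N/\ln N)$. □

With a single violation level, the worst case can be identified for all sublinear lengths.

*Theorem 3:* Fix $b>0$ and let $1\le k=k_N=o(N)$. For large $N$, define $\epsilon=\epsilon_N\in(0,1)$ by $\binom Nk(1-\epsilon)^{N-k}=b$.

(i) For every sequence of problems satisfying Assumption 1,

$$
\limsup_{N\to\infty}\ \mathsf P^N\{s_N^*\le k,\ \mathsf V(\theta_N^*)>\epsilon\}\le1-e^{-b}.
$$

(ii) There is a sequence of planar problems in which, for every sample, all irreducible support sub-samples consist of the same scenario values, each taken once, and their common length $s_N^*$ satisfies

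$$
\mathsf P^N\{s_N^*=k,\ \mathsf V(\theta_N^*)>\epsilon\}\to1-e^{-b}.
$$

□

Writing $b=e^{-x}$, the theorem says that the worst-case tail at $x$ of

$$
-(N-k)\ln(1-\mathsf V(\theta_N^*))-\ln\binom Nk,
$$

on the event $s_N^*\le k$, tends to $1-\exp(-e^{-x})$. Thus the Gumbel tail is the exact limiting envelope in the general theory, as the Beta tail is the exact envelope in the convex theory. The extremal problems depend on $x$.

*Remark 1:* In [1] it is suggested that one scan the sample, delete each scenario whose removal preserves the decision, and repeat until nothing more can be deleted. The outcome is irreducible. Part (ii) therefore applies to this method, in any scanning order, and to every other method that returns an irreducible support sub-sample. The effect is present at ordinary sample sizes: for $N=1000$, $k=10$ and $b=10^{-6}$, the proof gives a probability above $0.97\cdot10^{-6}$. □

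*Remark 2:* For certificates outside the scope of Theorems 2 and 3, including (2), we only establish (4). We make no claim about a single scan of the greedy method, or about certificates that use more information than $s_N^*$. □

## III. Proofs of Theorems 1, 2 and 3

### A. A family of planar problems

Fix $N$, a certificate, and numbers $q_0,q_1,\ldots\in[0,1)$. We require $q_k=0$ for $k\ge N$, and $q_k<1-\varepsilon(k)$ whenever $q_k>0$.

Let $\Delta=\{1,\dots,M\}$ with the uniform probability. To the subsets $S\subseteq\Delta$ assign distinct points $\theta_S$ of the unit circle. Draw a *table* of independent numbers $u_S(\delta)$, uniform on $(0,1)$, indexed by $S\subseteq\Delta$ and $\delta\notin S$. The table is independent of the sample, and we may assume that its entries are distinct. Define

$$
\Theta_\delta:=\operatorname{conv}\{\theta_S:\ \delta\in S\ \text{ or }\ u_S(\delta)\le q_{|S|}\}.
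$$

All these polygons contain $\theta_\Delta$. A point of the unit circle belongs to $\Theta_\delta$ only if it is one of the listed points. Hence $\theta_L$ satisfies all scenarios in a set $L$. For $S\subsetneq L$, the decision $\theta_S$ does so if and only if

$$
w_S(L):=\max_{\delta\in L\setminus S}u_S(\delta)\le q_{|S|}. \tag{6}
$$

Call the pair formed by the table and the sample *regular* if the $N$ scenarios are distinct and $\mathsf V(\theta_S)>\varepsilon(|S|)$ for every set $S$ of sampled values with $q_{|S|}>0$. For a fixed $S$ of size $k$, the variable $M\mathsf V(\theta_S)$ is binomial with parameters $M-k$ and $1-q_k$. The law of large numbers and a union bound over at most $2^N$ sets show that the probability of regularity tends to one as $M\to\infty$, with $N$ fixed.

By averaging, a lower bound on the joint probability of failure holds for at least one fixed table. We can therefore compute with the random table.

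### B. Proof of Theorem 1

Take $t\in(0,1)$ and $q_k=(1-t)(1-\varepsilon(k))$ for $k<N$. Let $L$ denote the set of values among the arguments of $\mathcal A_m$.

For $m\ne N$, the procedure returns $\theta_L$. For $m=N$, it returns $\theta_S$, where $S$ is the first proper subset of $L$ that satisfies (6), in a fixed ordering of the subsets of $\Delta$. If there is no such subset, it returns $\theta_L$. This is a planar problem.

Condition on a sample with $N$ distinct values. For different $S\subsetneq L$, the events (6) involve disjoint sets of table entries, so they are independent. At least one of them occurs with probability

$$
1-\prod_{k=0}^{N-1}\bigl(1-q_k^{N-k}\bigr)^{\binom Nk}. \tag{7}
$$

When this happens, $\theta_N^*=\theta_S$ with $q_{|S|}>0$. A proper sub-sample with set of values $L'$ yields $\theta_{L'}$, so it is a support sub-sample exactly when $L'=S$. Thus $s_N^*=|S|$, and under regularity the certificate fails.

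As $t\to0$, the number (7) tends to $\gamma$. Choosing first $t$ small and then $M$ large proves the first assertion. The lower estimates of $\gamma$ in (4) follow from $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$. The last inequality in (4) is the theorem of [1]. □

### C. Proof of Theorem 2

We first make the probability of each test exact. Given any problem, attach to each scenario an independent variable $t_i$, uniform on $[0,1]$. Write $\xi_i=(\delta^{(i)},t_i)$ and $\xi=(\xi_1,\dots,\xi_N)$.

Consider an index set $I$ of size $k$ with $\varepsilon(k)<1$, and let $\theta_I$ be the decision obtained from the corresponding sub-sample. Define a subset of $\Delta\times[0,1]$ by

$$
T_I:=\begin{cases}\{(\delta,t):\theta_I\notin\Theta_\delta,\ t\le\varepsilon(k)/\mathsf V(\theta_I)\}&\text{if }\mathsf V(\theta_I)>\varepsilon(k),\\[2pt]
\{(\delta,t):t\le\varepsilon(k)\}&\text{otherwise.}\end{cases}
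$$

This set depends only on $(\xi_i)_{i\in I}$ and has probability exactly $\varepsilon(k)$. Let

$$
E_I:=\{\xi:\ \xi_i\notin T_I\text{ for all }i\notin I\}.
$$

Conditionally on $(\xi_i)_{i\in I}$, the event $E_I$ has the constant probability $p_k$. If the certificate fails and $I$ indexes the selected support sub-sample, then $E_I$ occurs, by Assumption 1. It remains to bound $\Pr(\bigcup_IE_I)$.

*Lemma 1:* Let $E_1,\dots,E_z$ be events of positive probability for a random element $\xi$. For each $i$, let $\xi^{[i]}$ be coupled with $\xi$ and have the law of $\xi$ conditioned on $E_i$. Put

$$
c_i:=\Pr\Bigl\{\xi\in\bigcup_{j<i}E_j,\ \ \xi^{[i]}\notin\bigcup_{j<i}E_j\Bigr\}.
$$

Then

$$
\Pr\Bigl(\bigcup_iE_i\Bigr)\le1-\prod_i(1-\Pr(E_i))+\sum_i\Pr(E_i)\,c_i.
$$

*Proof:* Let $Q_i$ be the probability that none of the first $i$ events occurs, so that $Q_0=1$. We have

$$
Q_i=Q_{i-1}-\Pr(E_i)\Pr\Bigl\{\xi^{[i]}\notin\bigcup_{j<i}E_j\Bigr\}\ge(1-\Pr(E_i))\,Q_{i-1}-\Pr(E_i)\,c_i.
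$$

Iterate, and use $0\le1-\Pr(E_i)\le1$. □

Order the index sets arbitrarily. To obtain $\xi^{[I]}$ from $\xi$, replace each $\xi_i\in T_I$ with $i\notin I$ by a fresh draw conditioned to lie outside $T_I$. Conditioning on $E_I$ does not alter the law of $(\xi_i)_{i\in I}$, because $p_k$ is a constant. Hence $\xi^{[I]}$ has the required law.

Let $J$ precede $I$, with $|J|=l$, and suppose that $\xi\in E_J$ but $\xi^{[I]}\notin E_J$. With $T_I$ and $T_J$ computed from $\xi$, one of the following must happen.

1) *Some $i\in J\setminus I$ has $\xi_i\in T_I$.* For a given $i$ this has probability at most $\bar\varepsilon$, and it depends only on the coordinates in $I\cup J$. All other coordinates must avoid $T_J$. The total contribution is at most
$$
K\bar\varepsilon\,(1-\varepsilon(l))^{N-|I\cup J|}\le p_l\,K\bar\varepsilon\,(1-\bar\varepsilon)^{-K}.
$$

2) *Some $i\notin I\cup J$ has $\xi_i\in T_I$, and its replacement falls in $T_J$.* Given the coordinates in $I\cup J$, this has probability at most $\bar\varepsilon^{\,2}/(1-\bar\varepsilon)$ for a given $i$. The remaining $N-|I\cup J|-1$ coordinates must avoid $T_J$. The total contribution is at most
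$$
p_l\,N\bar\varepsilon^{\,2}(1-\bar\varepsilon)^{-K-2}.
$$

Therefore

$$
c_I\le\frac{K\bar\varepsilon+N\bar\varepsilon^{\,2}}{(1-\bar\varepsilon)^{K+2}}\sum_{J<I}\Pr(E_J).
$$

The sum of $\Pr(E_I)\Pr(E_J)$ over the pairs $J<I$ is at most $\beta^2/2$. Lemma 1 now gives (5).

For the last assertion, take $K=K_N$ and $\bar\varepsilon=2(K+2)(\ln N)/N$. For large $N$ we have $K\le N/2$. Each $k\le K$ with $\varepsilon(k)>\bar\varepsilon$ then satisfies

$$
\binom Nkp_k\le N^Ke^{-\bar\varepsilon N/2}=N^{-2}.
$$

The corresponding events $E_I$ have total probability at most $1/N$. Apply the preceding argument to the other events, for which $\gamma$ and $\beta$ are no larger. Since $K\bar\varepsilon\to0$ and $N\bar\varepsilon^{\,2}\to0$, we get $F_N(\varepsilon)\le\gamma+o(1)$. Theorem 1 supplies the reverse inequality. □

### D. Proof of Theorem 3(i)

Use the certificate equal to $\epsilon$ on $\{0,\dots,k\}$ and to one elsewhere, and keep the notation of Section III-C. From $(N/k)^k\le\binom Nk\le(eN/k)^k$ we obtain

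$$
\epsilon\sim\frac kN\ln\frac Nk,\qquad\text{so that}\qquad\epsilon\to0,\quad\frac{k}{N\epsilon}\to0. \tag{8}
$$

Among the terms of (1) with index at most $k$, the ratio of each to the next is at most $k/(N-k)$. Hence $\beta\to b$.

Let $h=\lceil\omega/\epsilon\rceil$, where $\omega=(\epsilon+k/(N\epsilon))^{-1/2}$. By (8),

$$
h\epsilon\to\infty,\qquad h\epsilon^2\to0,\qquad hk/N\to0. \tag{9}
$$

In particular, $h<N$ for large $N$. The events $E_I$ for which $I$ contains one of the last $h$ indexes have total probability at most $\beta hk/N$.

To deal with the other events, condition on $\xi_1,\dots,\xi_{N-h}$. Call $I\subseteq\{1,\dots,N-h\}$, with $|I|\le k$, a *survivor* if $\xi_i\notin T_I$ for all $i\le N-h$ outside $I$. Let $Z$ be the number of survivors and put $p=(1-\epsilon)^h$. Then $p\,\mathbb EZ\le\beta$.

The survivors specify $Z$ fixed sets of probability $\epsilon$. We must bound the probability that the last $h$ coordinates avoid at least one of them. Apply Lemma 1 to these coordinates, with the same resampling as before.

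If the original coordinates avoid an earlier set, select the first such set. The event defining $c_I$ requires a fresh draw to fall in the selected set. Given the original coordinates, each fresh draw does so with probability at most $\epsilon/(1-\epsilon)$. The expected number of fresh draws is $h\epsilon$. Hence $c_I\le h\epsilon^2/(1-\epsilon)$, and the conditional probability in question is at most

$$
1-(1-p)^Z+Zp\,\frac{h\epsilon^2}{1-\epsilon}.
$$

By Jensen's inequality, $\mathbb E(1-p)^Z\ge(1-p)^{\beta/p}$. Altogether,

$$
\mathsf P^N\{s_N^*\le k,\ \mathsf V(\theta_N^*)>\epsilon\}\le1-(1-p)^{\beta/p}+\beta h\left(\frac{\epsilon^2}{1-\epsilon}+\frac kN\right).
$$

By (9), $p\to0$ and the right-hand side tends to $1-e^{-b}$. □

### E. Proof of Theorem 3(ii)

Use the polygons of Section III-A and the certificate of Section III-D. Take $q_k=q:=(1-\epsilon)(1-N^{-2})$ and $q_i=0$ for $i\ne k$. Put $n=N-k$ and $b'=\binom Nkq^n$. Then $q\to1$ and $b'\to b$.

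*The procedure.* We define $R(L)\subseteq L$ by induction on $|L|$. If $|L|\le k$, let $R(L)=L$. If $|L|>k$, say that a $k$-element set $S$ is *inherited* by $L$ when

$$
S=R(L\setminus\{\delta\})\ \text{ for some }\delta\in L,\qquad\text{and}\qquad w_S(L)\le q.
$$

Let $R(L)$ be the inherited set with the smallest $w_S(L)$, or $L$ itself if no set is inherited. On a sample with set of values $L$, the procedure returns $\theta_{R(L)}$. By (6), this is a planar problem.

*Uniqueness.* Let $S=R(L)$, and consider a support sub-sample with set of values $L'$, so that $R(L')=S$. If it contains a repeated value, it is reducible. If $L'\ne S$, then $S$ was inherited by $L'$, and again one element can be deleted. Hence an irreducible support sub-sample lists each element of $S$ exactly once.

*A chain of inheritance.* Fix a sample with a set $L$ of $N$ distinct values. By independence, with probability

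$$
1-(1-q^n)^{\binom Nk}\ge1-e^{-b'}
$$

the $k$-subset $S$ that minimizes $w_S(L)$ satisfies $w_S(L)\le q$. We show that in this case $R(L)=S$, except on an event of small probability.

List $L\setminus S$ as $\delta_1,\dots,\delta_n$ in increasing order of $U_j:=u_S(\delta_j)$. Put $L_j=S\cup\{\delta_1,\dots,\delta_j\}$, so that $w_S(L_j)=U_j\le q$. Suppose that for every $j\ge1$ the set $S$ has the smallest value of $w_{\,\cdot}(L_j)$ among the $k$-subsets of $L_j$. Then induction gives $R(L_j)=S$ for all $j$, and in particular $R(L)=S$.

Otherwise, take the largest $j$ at which $S$ is not the minimizer. Then $j\le n-1$, and some $k$-subset $S'\ne S$ of $L_j$ has $w_{S'}(L_j)<U_j$. By maximality of $j$ we also have $w_{S'}(L_{j+1})>U_{j+1}$, which forces $u_{S'}(\delta_{j+1})>U_j$.

For fixed $S$, $j$ and $S'$, and given the entries $u_S(\cdot)$, these two conditions on $u_{S'}$ hold with probability $U_j^{\,j}(1-U_j)$. Sum over all $S$, $j$ and $S'$, keeping only the condition $U_n\le q$ on $S$. The exceptional event then has probability at most $b'\Sigma$, where

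$$
\Sigma:=\sum_{j=1}^{n-1}\binom{k+j}{k}\,\mathbb E\bigl[U_j^{\,j}(1-U_j)\,\big|\,U_n\le q\bigr]
$$

and $U_1<\dots<U_n$ are the order statistics of $n$ independent uniform variables. Taking regularity into account, for every $\eta>0$ there are $M$ and a table such that

$$
\mathsf P^N\{s_N^*=k,\ \mathsf V(\theta_N^*)>\epsilon\}\ge1-e^{-b'}-b'\Sigma-\eta. \tag{10}
$$

*The sum $\Sigma$ tends to zero.* Given $U_n\le q$, the variable $U_j/q$ has the $\mathrm{Beta}(j,n-j+1)$ law. Its moments give

$$
\Sigma=\sum_{j=1}^{n-1}a_j\left(1-\frac{2jq}{n+j+1}\right),\qquad a_j:=\binom{k+j}{k}q^j\,\frac{(2j-1)!\;n!}{(j-1)!\,(n+j)!}.
$$

Direct computation shows that

$$
a_1=\frac{(k+1)q}{n+1},\qquad a_n=\frac{b'}2,\qquad\frac{a_{j+1}}{a_j}=2q\cdot\frac{2j+1}{j+1}\cdot\frac{k+j+1}{n+j+1}.
$$

For large $N$, the last ratio increases with $j$, is at most $1/2$ for $j\le n/10$, and is at least $5/4$ for $j\ge n/2$. We split the sum accordingly.

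The terms with $j\le n/10$ contribute at most $2a_1$, which tends to zero.

Since the ratio increases, $a_j$ first decreases and then increases. The terms with $n/10<j<n/2$ therefore contribute at most

$$
n\max\bigl\{a_1\,2^{1-\lfloor n/10\rfloor},\ a_n\,(4/5)^{\lfloor n/2\rfloor}\bigr\}\to0.
$$

For $j=n-i\ge n/2$, we have $1-\frac{2jq}{n+j+1}\le1-q+\frac{i+1}{n}$. These terms contribute at most

$$
a_n\sum_{i\ge1}\left(\frac45\right)^i\left(1-q+\frac{i+1}n\right)\to0.
$$

Now (10) with $\eta=1/N$, together with part (i), proves part (ii). □

For $N=1000$, $k=10$ and $b=10^{-6}$ one has $q\approx0.9339$, and the three stated properties of the ratio already hold. They give $\Sigma<0.021$, while $b'>0.999\,b$. Inequality (10) with a small $\eta$ then yields the figure in Remark 1.

## IV. Example: ball coverings

The preceding procedures were designed to be unfavorable. We now consider one that was proposed as an application, in Section V-E of [1].

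The scenarios are points of $\mathbb R^2$, and a radius $r>0$ is fixed. The procedure covers the sample with as few closed balls of radius $r$ as possible, all centered at sample points. Among these coverings it selects the one whose centers have the smallest mean distance from the origin. The violation is the probability of the uncovered region.

*Theorem 4:* Let $1\le k=k_N=o(N)$, and let $s_N^*$ be the length of a shortest support sub-sample for this procedure. There are distributions $\mathsf P$, depending on $N$ and uniform on a union of $k$ circles, such that

$$
\frac{s_N^*}{k}\to1\qquad\text{and}\qquad\frac{\mathsf V(\theta_N^*)}{(k/N)\ln(N/k)}\to1\qquad\text{in probability.}
$$

If also $k\to\infty$, then for the certificate (2), with any fixed $\beta\in(0,1)$,

$$
\frac{\mathsf V(\theta_N^*)}{\varepsilon(s_N^*)}\to1\qquad\text{in probability.}
$$

□

Here the certificate matches the *typical* violation to first order. As in the Appendix of [1], the mechanism is a long gap between sample points on a circle. The procedure is drawn to such a gap because it saves a ball.

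*Proof:* Put $\nu=N/k$, which tends to infinity, and $\alpha=(\ln\nu-3\ln\ln\nu)/\nu$. Take $k$ circles of diameter $r/\cos(\pi\alpha/2)$, at distance greater than $r$ from one another, none of them centered at the origin. Arc lengths are normalized so that each circle has length one.

A ball centered on one of the circles meets no other circle. It covers its own circle except for the open arc of length $\alpha$ opposite to its center. The number of balls and the sum of the distances of their centers from the origin are both additive over the circles. The procedure therefore acts on each circle separately, and ties have probability zero.

Call a circle *good* if it carries a scenario whose opposite arc contains no scenario, and *bad* otherwise. A good circle receives exactly one ball. Let $G$ be the number of good circles and $Y$ the number of scenarios on bad circles.

Every support sub-sample contains the centers of the selected balls. Conversely, the centers on the good circles, together with all scenarios on the bad circles, form a support sub-sample. Consequently,

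$$
G\le s_N^*\le G+Y,\qquad\alpha\,\frac Gk\le\mathsf V(\theta_N^*)\le\alpha+\frac{k-G}{k}. \tag{11}
$$

We claim that a given circle is bad with probability $o(\nu^{-2})$. The number $X$ of scenarios on it is binomial with mean $\nu$. By the Chernoff bound,

$$
\Pr\{|X-\nu|>\nu^{2/3}\}\le2e^{-\nu^{1/3}/3}.
$$

Fix an integer $m$ with $|m-\nu|\le\nu^{2/3}$, and consider first a Poisson process of intensity $m$ on the circle. In one half of the circle, place

$$
H=\left\lfloor\frac{1}{2(\alpha+1/m)}\right\rfloor
$$

disjoint arcs of length $\alpha+1/m$. Opposite to the midpoint of each, center an arc of length $1/m$. All $2H$ arcs are disjoint.

The circle is good as soon as one long arc is empty while the corresponding short arc is not. These $H$ events are independent, and each has probability

$$
e^{-m\alpha-1}(1-e^{-1})\ge e^{-m\alpha}/5.
$$

The Poisson process has exactly $m$ points with probability at least $1/(e\sqrt m)$, and in that case the points are independent and uniform. Hence

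$$
\Pr\{\text{bad}\mid X=m\}\le e\sqrt m\,\exp\bigl(-He^{-m\alpha}/5\bigr).
$$

Uniformly in the range of $m$ considered, $H\sim\nu/(2\ln\nu)$ and $e^{-m\alpha}\sim(\ln\nu)^3/\nu$. The exponent is thus asymptotic to $-(\ln\nu)^2/10$, which proves the claim.

It follows that $\mathbb E(k-G)/k=o(\nu^{-2})=o(\alpha)$. By the Cauchy–Schwarz inequality,

$$
\frac{\mathbb EY}{k}\le\bigl(\mathbb EX^2\cdot\Pr\{\text{bad}\}\bigr)^{1/2}\le\bigl((\nu^2+\nu)\,o(\nu^{-2})\bigr)^{1/2}\to0.
$$

Markov's inequality and (11) give $s_N^*/k\to1$ and $\mathsf V(\theta_N^*)/\alpha\to1$ in probability. Since $\alpha\sim(k/N)\ln(N/k)$, the first assertion follows.

If $k\to\infty$ and $k=o(N)$, then $\ln N=o(k\ln(N/k))$. For $s\sim k$, formula (2) therefore gives $\varepsilon(s)\sim(k/N)\ln(N/k)$. This proves the second assertion. □

## Appendix

We show that Theorem 3(i) is false without a restriction on $k$. Let $k=N-1$ and $0<b<N$, so that $\epsilon=1-b/N$. Fix $c$ with $0<c<\min\{1,b\}$.

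Take $\Delta=\{1,\dots,M\}$ and points $\theta_S$ as in Section III-A. Independently for each $N$-element set $L\subseteq\Delta$, with probability $c$ mark one uniformly chosen element of $L$. Let $\Theta_\delta$ be the convex hull of the points $\theta_S$ such that either $\delta\in S$, or $|S|=N-1$ and $\delta$ is the marked element of $S\cup\{\delta\}$.

On a sample with set of values $L$, the procedure returns $\theta_{L\setminus\{\delta\}}$ if $L$ has a marked element $\delta$, and $\theta_L$ otherwise. Assumption 1 holds.

As $M\to\infty$, the sample is distinct and marked with probability tending to $c$. On this event, the shortest support sub-sample has length $N-1$. For each fixed $S$ of size $N-1$, the law of large numbers gives $\mathsf V(\theta_S)\to1-c/N>\epsilon$ in probability. A union bound over the $N$ such subsets of the sample, followed by averaging over the marks, yields problems with

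$$
\mathsf P^N\{s_N^*=N-1,\ \mathsf V(\theta_N^*)>\epsilon\}\ge c-o(1).
$$

Letting $c$ increase to $\min\{1,b\}$, and using the theorem of [1] for the reverse inequality, we find that the worst-case probability of this event is exactly $\min\{1,b\}$. This exceeds the limit $1-e^{-b}$ obtained for $k=o(N)$. The exact limit when $k/N$ tends to a number in $(0,1)$ is left open.
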